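\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Reg}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\hel}{\mathsf h}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cir}[1]{\text{\textcircled{\scriptsize #1}}}
\DeclareMathOperator{\Var}{Var}

\title{The Minimax Regret of Adversarial Reinforcement Learning\\ up to Constant Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, the minimax regret of episodic Markov Decision Processes (MDPs) with adversarial losses, unknown transitions and bandit feedback. With $S$ states, $A$ actions, horizon $H$, losses in $[0,1]$ and $T\ge\mathrm{poly}(SA)$ episodes, it is $\Theta(H\sqrt{SAT})$ against an oblivious adversary and $\Theta(H\sqrt{SAT\log(SA)})$ against an adaptive one. An oblivious adversary is therefore no harder than a stochastic environment, while an adaptive adversary is strictly harder. At confidence $1-\delta$ the adaptive rate is $\Theta(H\sqrt{SAT\log(SA/\delta)})$. One algorithm with one tuning parameter attains all three rates. It needs no knowledge of the scale of the losses if they are nonnegative, or if the MDP satisfies a reachability condition.
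\end{abstract}

\noindent\textbf{Keywords:} adversarial MDP, minimax regret, adaptive adversary, scale-free learning.

\section{Introduction}

In episodic reinforcement learning (RL), a learner acts repeatedly in an MDP whose transitions it does not know. For stochastic losses in $[0,1]$ and large $T$, the cost of learning is known up to constants: it is $\Theta(H\sqrt{SAT})$, where $S$ counts the states of all $H$ layers (Domingues et al., 2021; Zamir et al., 2026). A central question about the adversarial model (Even-Dar et al., 2009) is whether changing losses raise this cost.

Chen and Zhang (2024) studied a demanding version of the model. The adversary reacts to the learner, feedback is bandit, and the magnitude $\ell_{\infty,h}$ of the losses in layer $h$ is unknown. For bandits they removed the last logarithm from the expected regret. For MDPs they proved the bound $\tilde O(\Lambda S^{3/2}\sqrt{AT})$, where $\Lambda=\sum_h\ell_{\infty,h}$, and asked for the right dependence on $S$. Li and Tsuchiya (2026) and Zhang (2026) have since reached $\tilde O(H\sqrt{SAT})$ for losses in $[0,1]$ that are fixed in advance. Their theorems do not cover an adaptive adversary. Because of their logarithmic factors, they also do not decide whether adversarial and stochastic RL are equally hard.

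We answer this question for both kinds of adversary, and the two answers differ. Table~\ref{tab} compares our bounds with earlier ones.
\begin{enumerate}
\item Against an \textbf{oblivious} adversary, our algorithm \texttt{SCB-ACT} has expected regret $O(\Lambda\sqrt{SAT})$, with \textbf{no logarithmic factor}. This matches the stochastic lower bound.
\item Against an \textbf{adaptive} adversary, it has regret $O(\Lambda\sqrt{SAT\log(SA/\delta)})$ with probability $1-\delta$.
\item We prove that this logarithm is \textbf{necessary}. The factor $\sqrt{\log(SA)}$ remains in expectation, even if every loss function is shown to the learner before its episode.
\end{enumerate}
The results have two limitations. They require $T$ to exceed a fixed polynomial in $SA$, whose degree is large and which we have not optimized. Also, when the losses have both unknown scale and arbitrary sign, we assume that no state is reachable only with a tiny positive probability.

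\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|l|}\hline
Adversary & Scale & Reference & Regret & Type\\\hline
Oblivious & Known & Jin et al. (2020a) & $\tilde O(HS\sqrt{AT})$ & High prob.\\
 & Known & Li and Tsuchiya (2026) & $O(H\sqrt{SAT}\log^2(SAT/\delta))$ & High prob.\\
 & Known & Zhang (2026) & $\tilde O(H\sqrt{SAT})$ & Exp.\\
 & Unknown & \textbf{Theorem~\ref{thm:upper}} & $O(\Lambda\sqrt{SAT})$ & Exp.\\
 & Known & Domingues et al. (2021) & $\Omega(H\sqrt{SAT})$ & Exp.\\\hline
Adaptive & Unknown & Chen and Zhang (2024) & $\tilde O(\Lambda S^{3/2}\sqrt{AT})$ & High prob.\\
 & Unknown & \textbf{Theorem~\ref{thm:upper}} & $O(\Lambda\sqrt{SAT\log(SA/\delta)})$ & High prob.\\
 & Known & \textbf{Theorem~\ref{thm:main}} & $\Omega(H\sqrt{SAT\log(SA/\delta)})$ & High prob.\\\hline
\end{tabular}
\caption{Leading terms for unknown transitions and bandit feedback. A known scale means losses in $[0,1]$, for which $\Lambda=H$.}
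\label{tab}
\end{table}

\section{Related Works}

\paragraph{Scale-free learning:}
Bandits with an unknown loss range were studied by Putta and Agrawal (2022) and Hadiji and Stoltz (2023), and MDPs by Chen and Zhang (2024). From the last paper we take the clipping rule \texttt{SCB}, the dyadic analysis of its error, and the exploration routine \texttt{RF-ELP}. That routine builds on Jin et al. (2020b) and Zhang et al. (2024).

\paragraph{Adversarial MDPs:}
Zimin and Neu (2013) treated known transitions by online learning over occupancy measures. Rosenberg and Mansour (2019) and Jin et al. (2020a) added confidence sets for unknown transitions, at the price of a factor $\sqrt S$. This factor was removed under full information by Tiapkin et al. (2025) and Schlisselberg et al. (2026), and under bandit feedback by Kulkarni et al. (2026), each with a suboptimal power of $H$.

The closest works are Li and Tsuchiya (2026) and Zhang (2026). Both feed importance-weighted temporal-difference errors to the online learner, and so do we. Our barrier on the slacks of the confidence set follows the former, and our use of the Hellinger distance follows the latter. Both compute these errors from the value function of the current policy. We use an \emph{optimal} value function for the recent losses, and add a second learner that pays for the resulting bias. This is the main new step.

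\paragraph{Logarithmic factors and high probability regrets:}
Audibert and Bubeck (2009) removed the logarithm for bandits, and Zamir et al. (2026) did so for stochastic episodic MDPs. Jin and Luo (2020) used the Tsallis entropy on occupancy measures. We weight it by an optimal design (Kiefer and Wolfowitz, 1960), of the kind used for exploration by Li et al. (2024). We also use implicit exploration (Neu, 2015), potential-based shaping (Ng et al., 1999), and a small log-barrier for stability (Bubeck et al., 2018). For bandits, Gerchinovitz and Lattimore (2016) showed that $\sqrt{\log(1/\delta)}$ is necessary. The logarithm in our lower bound is the one that arises in sequential support recovery (Malloy and Nowak, 2014).

\section{Adversarial Multi-armed Bandit}

We begin with a bandit game that shows what an adaptive adversary can do. There are $K$ arms with hidden types $\vartheta_i\in\{0,1\}$. Each pull of arm $i$ succeeds independently with probability $\frac12+\alpha\vartheta_i$. The learner pulls at most one arm in each of $T$ rounds. Call an arm \emph{closed} once it has been pulled $n=\lceil4T/K\rceil$ times, and \emph{open} until then.

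The adversary will put a toll on closed arms. The learner then profits from each good arm at most $n$ times, whereas a good arm that stays open profits the comparator in every round. To have small regret the learner must find \emph{all} the good arms, which is harder than finding one.

\begin{lemma}\label{lem:bandit}
There is a universal $K_0$ with the following property. Let $K\ge K_0$, $T\ge K\log K$ and $\alpha=\frac1{20}\sqrt{(\log K)/n}$, and let the types be independent with $\PP(\vartheta_i=1)=1/100$. For every learner, with probability at least $0.9$ some arm of type $1$ is open after round $T$.
\end{lemma}

\begin{proof}
Draw the outcomes $X_{i,1},X_{i,2},\ldots\in\{-1,1\}$ of each arm in advance. The likelihood ratio of type $1$ against type $0$ after $m$ pulls is $R_i(m)=\prod_{r\le m}(1+2\alpha X_{i,r})$. Since $\alpha\le1/4$,
\[
\log R_i(m)\ge2\alpha\sum_{r\le m}X_{i,r}-4\alpha^2m .
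\]
Under either type the outcomes have nonnegative mean. By Hoeffding's maximal inequality and a union bound, with probability at least $1-K^{-7}$ all these partial sums with $m\le n$ exceed $-4\sqrt{n\log K}$. Then $R_i(m)\ge K^{-1/2}$ for all $i$ and all $m\le n$.

Given the final history the types are independent, since the likelihood factorizes over the arms. At least $3K/4$ arms are open. If every open arm has final likelihood ratio at least $K^{-1/2}$, each has type $1$ with posterior probability at least $K^{-1/2}/100$. So the probability that no open arm has type $1$ is at most $K^{-7}+\exp(-3\sqrt K/400)$.
\end{proof}

\section{Adversarial Markov Decision Process}

The $S$ states are divided into layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, followed by a terminal state. There are $A\ge2$ actions. We write $x=(s,a)$ for a state-action pair, $h(x)$ for its layer, and $d=SA$. A kernel $p$ assigns to each $x$ a distribution $p_x=p(\cdot|x)$ on the next layer, and $pv(x)=\sum_{s'}p(s'|x)v(s')$. The true kernel $P$ is unknown. A policy $\pi$ is a Markov policy or a mixture of such policies. Its occupancy measure $q^{p,\pi}(x)$ is the probability of visiting $x$ under $p$, and $q^\pi=q^{P,\pi}$.

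In episode $t$ the adversary chooses a loss function $\ell_t$ on pairs and, simultaneously, the learner chooses $\pi_t$. The learner sees its trajectory and the losses along it. An \emph{oblivious} adversary fixes all losses in advance. An \emph{adaptive} adversary may use $P$ and everything that happened before episode $t$. The regret is
\[
\Reg(T,\pi)=\sum_{t=1}^T\ip{q^{\pi_t}-q^\pi}{\ell_t},\qquad \Reg(T)=\max_\pi\Reg(T,\pi).
\]
Throughout, $O$, $\Omega$ and $\Theta$ hide universal constants only, and $c_0$ is a large universal constant.

\begin{theorem}\label{thm:main}
Let the losses lie in $[0,1]$. Suppose that $S\ge4H$, $H\ge4+4\lceil\log_A(S/H)\rceil$ and $T\ge(SA)^{c_0}$.
\begin{enumerate}
\item[(i)] Against oblivious adversaries, the minimax value of $\E[\Reg(T)]$ is $\Theta(H\sqrt{SAT})$.
\item[(ii)] Against adaptive adversaries, it is $\Theta(H\sqrt{SAT\log(SA)})$.
\item[(iii)] For $\delta\in[1/T,1/10]$, the best bound on $\Reg(T)$ that a learner can guarantee with probability $1-\delta$ against adaptive adversaries is $\Theta(H\sqrt{SAT\log(SA/\delta)})$.
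\end{enumerate}
The lower bounds hold even if $\ell_t$ is revealed before episode $t$.
\end{theorem}

The first two conditions are needed only for the lower bounds. Conditions of this kind are standard there (Domingues et al., 2021).

\subsection{Lower bounds}

We use the layout of Domingues et al. (2021). Put $W=\lfloor S/H\rfloor$, $D=\lceil\log_A(W-2)\rceil$, $H_0=\lfloor H/2\rfloor$ and $H_1=H-H_0$. The first $D$ layers form a deterministic tree in which the learner selects one of $W-2$ lanes. In layers $D+1,\dots,H_0$, action $1$ continues along the lane, and every other pair is an \emph{arm}. Arm $i$ leads to an absorbing good chain with probability $\frac12+\alpha\vartheta_i$, and otherwise to an absorbing bad chain. After layer $H_0$ the lanes end in the bad chain. The bad chain has loss $1$ in each of the last $H_1$ layers, and all other losses are zero. Unused states are unreachable. The number of arms is
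\[
K=(W-2)(H_0-D)(A-1),\qquad \max\{4,SA/20\}\le K\le SA .
\]

\noindent\textbf{The factor $\log(1/\delta)$}: Keep the losses fixed. Let $\PP_0$ be the law of the interaction when all types are $0$, and $\PP_i$ the law when only arm $i$ has type $1$. Choose an arm $i$ with at most $T/K$ expected pulls under $\PP_0$. Let $F$ be the event $\sum_tq^{\pi_t}(i)\le T/2$. Then $\PP_0(F)\ge1/2$ by Markov's inequality. For $\alpha\le1/4$, the chain rule and data processing give
\[
4\alpha^2T/K\ge\mathrm{KL}(\PP_0\|\PP_i)\ge\tfrac12\log(1/\PP_i(F))-\log2 .
\]
Taking $\alpha^2=K\log(1/(5\delta))/(8T)$ yields $\PP_i(F)>\delta$. On $F$ the regret in instance $i$ is at least $H_1\alpha T/2=\Omega(H\sqrt{SAT\log(1/\delta)})$. With fixed losses the regret is nonnegative. Hence $\delta=1/10$ also gives the known lower bound in (i), and the one in (ii) when $K<K_0$.

\medskip
\noindent\textbf{The factor $\log(SA)$}: Let $K\ge K_0$, and take $\alpha$ and the types as in Lemma~\ref{lem:bandit}. The adversary adds loss $1$ to every closed arm. These losses are a known function of past trajectories, so revealing them in advance gives no information.

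Let $o_t$ be the probability that $\pi_t$ pulls an open arm of type $1$. Since $H_1\alpha\le1$, we have $\ip{q^{\pi_t}}{\ell_t}\ge H_1(\frac12-\alpha o_t)$. Also $\E\sum_to_t\le nK/100\le T/20$. Let $F'$ be the event in Lemma~\ref{lem:bandit}. Some arm is always open at the end, and on $F'$ one of type $1$ is. Comparing with that arm,
\[
\Reg(T)\ge H_1\alpha\Big(T\,\mathbf 1_{F'}-\sum_to_t\Big).
\]
So $\E[\Reg(T)]\ge0.85H_1\alpha T$, and $\Reg(T)\ge H_1\alpha T/2$ with probability at least $0.8$. By averaging, each statement holds for some fixed vector of types. As $H_1\alpha T=\Omega(H\sqrt{SAT\log(SA)})$, this proves the lower bound in (ii). The better of the two constructions proves the one in (iii). \qed

\subsection{Scale-free upper bounds}

Let $\ell_{\infty,h}$ be a deterministic bound on $|\ell_t(x)|$ in layer $h$, and let $\Lambda=\sum_h\ell_{\infty,h}$. These numbers are unknown to the learner. Write $q^s=\max_\pi q^\pi(s)$.

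\begin{theorem}\label{thm:upper}
Let $T\ge(SA)^{c_0}$ and $1\le\iota\le3\log T$. Suppose either that the losses are nonnegative, or that every state has $q^s=0$ or $q^s\ge T^{-1/3}$. Against every adaptive adversary, \texttt{SCB-ACT} with parameter $\iota$ satisfies:
\begin{enumerate}
\item[(a)] $\E[\Reg(T,\pi)]\le O(\Lambda\sqrt{\iota SAT})$ for every fixed policy $\pi$;
\item[(b)] for every $z\ge1$, with probability at least $1-5SAe^{-z}-T^{-2}$,
\[
\Reg(T)\le O\Big(\Lambda\sqrt{SAT}\,\big(\sqrt\iota+z/\sqrt\iota\big)\Big).
\]
\end{enumerate}
\end{theorem}

This gives the upper bounds of Theorem~\ref{thm:main}. For (i), use (a) with $\iota=1$. For (ii), take $\iota=\log(10SA)$ and integrate (b), using $\Reg(T)\le2\Lambda T$. For (iii), take $\iota=z=\log(10SA/\delta)$.

\begin{remark}
The algorithm is strongly scale-free: multiplying all losses by a positive constant does not change its behavior. Each of its steps is a dynamic program or a convex program of polynomial size, which we take to be solved exactly. By Theorem~\ref{thm:main}(ii), part (a) cannot be extended to a comparator that depends on the run. The logarithm-free bandit bound of Chen and Zhang (2024) should also be read with a fixed comparator, since its proof uses unbiasedness of the estimator against that comparator.
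\end{remark}

\paragraph{The idea.}
Replacing $\ell_t(x)$ by $\ell_t(x)+Pv(x)-v(s)$, for any function $v$ vanishing at the terminal state, does not change the regret. A \emph{critic} takes $v$ to be the optimal value function for the recent losses. This choice has two benefits. The total variance of $v$ along a trajectory is bounded under \emph{every} policy, so an \emph{actor} with a weighted Tsallis entropy learns from the shaped losses with no logarithm. Moreover, the shaped losses are on average close to the critic's advantage function $\Delta$, which is nonnegative.

The actor's model is slightly wrong. Because $\Delta\ge0$, the resulting error is at most a small fraction $\beta$ of the actor's own advantage loss, plus a lower-order term. This error can still be far larger than $\sqrt T$. But it is large only when the actor is far from optimal over short windows, and then a fast \emph{tracker} can beat the actor by the same margin. Playing the tracker with probability $\beta$ cancels the error.

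\paragraph{Parameters.}
We set
\[
\eta=\sqrt{d/T},\quad \lambda=\sqrt{\iota d/T},\quad \beta=T^{-0.49},\quad \theta=T^{-0.02},\quad B=\lceil T^{0.1}\rceil,\quad \omega=T^{0.001},\quad L=40S\log T .
\]
We write $a\lesssim b$ if $a\le b\cdot\mathrm{poly}(d,\log T)$ for a universal polynomial. Finitely many such polynomials occur, and we choose $c_0$ so that each is at most $\omega$.

Let $\hel^2(p,p')=\sum_i(\sqrt{p_i}-\sqrt{p'_i})^2$. The \emph{confidence ball} of a data set with counts $n(x)$ and empirical kernel $\bar P$ consists of the kernels $p$ with $\hel^2(p_x,\bar P_x)\le r(x)$ for all $x$. Its radii are $r(x)=L/\max\{1,n(x)\}$, and $\bar P_x$ is arbitrary if $n(x)=0$. Let $P'$ be the kernel that mixes $P_x$ with the uniform distribution on the next layer, giving the latter weight $T^{-2}$.

\paragraph{Warm-up.}
For each state $s$, run \texttt{RF-ELP} for $N=\lceil T^{0.4}\rceil$ episodes to get a policy $\pi^s$. Play $\pi^s$ for $N$ more episodes and record the transitions out of $s$. Let $\hat P$, $\cP_0$ and $r_0$ be the empirical kernel, confidence ball and radii of these records. Put $\epsilon=\min\{2,2\sqrt{r_0}\}$ and $\hat q^\pi=q^{\hat P,\pi}$. Let $\pi^{\rm ex}$ be the uniform mixture of the $\pi^s$. Finally, let
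\[
\mu=\mu^\circ+1/d,\quad\text{where }\mu^\circ\text{ maximizes }\sum_x\log\big(q(x)+1/d\big)\text{ over }q\in\{\hat q^\pi\},\qquad \gamma=\lambda\mu .
\]

\begin{lemma}\label{lem:warm}
With probability at least $1-T^{-3}$ the following hold. We have $P,P'\in\cP_0$, and $q^{\pi^{\rm ex}}(s,a)\ge q^s/(2d)$ whenever $q^s\ge T^{-1/3}$. For all $p,p'\in\cP_0$, all $x$ and all $\pi$,
\[
\|p_x-\hat P_x\|_1\le\epsilon(x),\quad
\ip{q^{p,\pi}}{\epsilon}\le T^{-1/6},\quad
\|q^{p,\pi}-q^{p',\pi}\|_1\le T^{-1/6},\quad
\sum_x\frac{q^{p,\pi}(x)}{\mu(x)}\le2d .
\]
\end{lemma}

\paragraph{The algorithm.}
The subroutine \texttt{ACT} (actor, critic, tracker) handles bounded losses. It runs in \emph{phases} of $B$ \emph{blocks}, each block having $B$ episodes. In phase $j$ it has a confidence set $\cP_j$, which is a product over $x$ of convex sets. The flows $w(x,s')=q^{p,\pi}(x)p(s'|x)$ with $p\in\cP_j$ therefore form a convex set $\cK_j$. We write $w(x)=\sum_{s'}w(x,s')$, and inner products use these marginals. Define
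\begin{gather*}
\underline P_j(s'|x)=\min_{p\in\cP_j}p(s'|x)-\frac1T,\qquad
\xi_j(w;x,s')=w(x,s')-\underline P_j(s'|x)\,w(x),\\
\Psi_j(w)=-\frac1\eta\sum_x\sqrt{\frac{w(x)}{\mu(x)}}-T^{0.45}\sum_{x,s'}\log\xi_j(w;x,s') .
\end{gather*}
Here $s'$ ranges over the layer after $x$. Operations on functions of $x$ are coordinatewise.

\begin{algo}[\texttt{ACT}]\label{alg:act}
At the start of phase $j$, receive caps $\kappa_h\ge0$ with $\sum_h\kappa_h\le1$, such that $0\le\ell_t(x)\le\kappa(x):=\kappa_{h(x)}$ throughout the phase. Let $\cP_j$ be the intersection of $\cP_{j-1}$ with the confidence ball of the actor's past episodes, whose radii we call $r_j$. (If the intersection has no kernel of full support, keep $\cP_{j-1}$.) Set $G^1=0$. For blocks $k=1,\dots,B$:
\begin{enumerate}
\item \emph{Critic.} With value zero at the terminal state, compute
\begin{gather*}
Q^k=G^k+\hat Pv^k,\qquad v^k(s)=\min_aQ^k(s,a),\qquad \Delta^k(s,a)=Q^k(s,a)-v^k(s),\\
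\sigma^k(x)=\Var_{\hat P_x}(v^k)+\kappa(x)+\epsilon(x).
\end{gather*}
Write $Q_t,v_t,\Delta_t,\sigma_t$ for these functions during the block.
\item \emph{Tracker.} Restart projected online gradient descent on the polytope $\{\hat q^\pi\}$, with step size $\theta/\sqrt B$. Its iterate in episode $t$ is $\hat q^{\pi'_t}$.
\item For each episode $t$ of the block:
\begin{enumerate}
\item \emph{Actor.} Let $w_t$ minimize $\ip{w}{\sum_{i<t}g_i}+\Psi_j(w)$ over $\cK_j$, where the sum includes earlier phases. Set $\pi^{\rm a}_t(a|s)\propto w_t(s,a)$.
\item Play the mixture that follows $\pi^{\rm a}_t$ with probability $1-\beta$ and $\pi'_t$ otherwise. Set $I_t(x)=1/(1-\beta)$ if the actor was followed and visited $x$, and $I_t(x)=0$ otherwise.
\item For a visited pair $x$ with successor $s'$, set $y_t(x)=\ell_t(x)+v_t(s')-Q_t(x)$. Define
\begin{gather*}
u_t=w_t+\gamma,\qquad \rho_t=\min\{1,4H\ip{w_t}{r_j}\},\qquad Y_t=\frac{I_ty_t}{u_t},\\
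b_t=\frac{5\gamma\sigma_t+\omega(\sqrt{\theta\rho_t}+\rho_t)}{u_t},\qquad g_t=\Delta_t+Y_t-b_t .
\end{gather*}
\item Give the tracker the pessimistic estimate $\check\ell_t=\kappa-I_t(\kappa-\ell_t)/(w_t+\theta)$.
\end{enumerate}
\item Let $G^{k+1}$ be the average of $\check\ell_t$ over the block, clipped to $[0,\kappa]$.
\end{enumerate}
\end{algo}

\begin{algo}[\texttt{SCB-ACT}]\label{alg:scb}
Run the warm-up, set $C_1=\dots=C_H=U=0$, and start \texttt{ACT}.
\begin{enumerate}
\item In each episode, with probability $\lambda$ play $\pi^{\rm ex}$ and do not advance \texttt{ACT}. Otherwise run one episode of \texttt{ACT}.
\item Let $\ell^c_t$ be $\ell_t$ clipped to $[-C_h,C_h]$ in layer $h$. Give \texttt{ACT} the losses $(\ell^c_t+C_h)/U$ and the caps $2C_h/U$, reading $0/0$ as $0$.
\item After each phase, let $O_h$ be the largest absolute loss seen in layer $h$ since the previous phase ended, including in episodes of $\pi^{\rm ex}$. If $O_h>C_h$, set $C_h=2O_h$. If now $2\sum_hC_h>U$, set $U=4\sum_hC_h$ and restart \texttt{ACT}, keeping the warm-up.
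\end{enumerate}
\end{algo}

Theorem~\ref{thm:upper} follows from the next result by a clipping argument, given in Appendix~\ref{app:clip}.

\begin{proposition}\label{prop:act}
Suppose that the conclusions of Lemma~\ref{lem:warm} hold. Run \texttt{ACT} for at most $T$ episodes against an adaptive adversary who also chooses the caps and when to stop. Its regret $\Reg(\pi)$ against any fixed $\pi$ has expectation at most $O(\lambda T)$. For every $z>0$, with probability at least $1-(d+1)e^{-z}-T^{-3}$,
\[
\max_\pi\Reg(\pi)\le O(\lambda T+dz/\lambda).
\]
\end{proposition}

\noindent\textbf{Proof}:
Append zero losses so that the run has exactly $B^2\lceil T/B^2\rceil\le2T$ episodes. Let $\E_t$ condition on the past and on $\ell_t$. Let $q_t$ and $q'_t$ be the true occupancy measures of the actor and the tracker, so that $\E_tI_t=q_t$. Put
\[
e_t=q_t-w_t,\qquad m_t=\ell_t+Pv_t-Q_t,\qquad f_t=\Delta_t+m_t .
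\]
Every true occupancy measure $q$ satisfies $\ip q{f_t}=\ip q{\ell_t}-v_t(s_1)$. Therefore
\[
\Reg(\pi)=\underbrace{\sum_t\ip{w_t-q^\pi}{g_t}}_{\cir1}
+\underbrace{\sum_t\ip{q^\pi}{g_t-f_t}}_{\cir2}
+\underbrace{\sum_t\big(\ip{q_t}{f_t}-\ip{w_t}{g_t}\big)}_{\cir3}
+\underbrace{\beta\sum_t\ip{q'_t-q_t}{\ell_t}}_{\cir4}.
\]
Appendix~\ref{app:event} defines an event $\cE$ of probability at least $1-T^{-3}$. The four lemmas below hold on $\cE$ for all $\pi$ at once, and are proved in Appendices~\ref{app:1}--\ref{app:4}.

\medskip\noindent\textbf{Bounding \cir1}: This is the actor's regret on the vectors it receives. Both its penalty and its stability term are free of logarithms.
\begin{lemma}\label{lem:1}
$\cir1\le O(\lambda T)$.
\end{lemma}

\noindent\textbf{Bounding \cir2}: The importance weights are wrong by a slowly varying factor. The errors $m_t$ that this factor multiplies nearly cancel over a phase, so a small bonus suffices.
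\begin{lemma}\label{lem:2}
$\cir2\le\ip{q^\pi}M$, where $M=\sum_t\big(Y_t-\E_tY_t-\frac\gamma2\E_tY_t^2\big)$.
\end{lemma}

\noindent\textbf{Bounding \cir3}: This term contains the error of the actor's model.
\begin{lemma}\label{lem:3}
$\cir3\le\beta\sum_t\ip{w_t}{\Delta_t}+M_0+O(\lambda T)$, where $M_0=\sum_t\ip{w_t}{\E_tY_t-Y_t}$.
\end{lemma}

\noindent\textbf{Bounding \cir4}: The tracker earns that error back.
\begin{lemma}\label{lem:4}
$\cir4\le-\beta\sum_t\ip{w_t}{\Delta_t}+\sqrt T$.
\end{lemma}

Adding the four bounds gives $\Reg(\pi)\le O(\lambda T)+M_0+\ip{q^\pi}M$ on $\cE$. We have $\E M_0=0$ and $\E M\le0$. Also $|\Reg(\pi)|$, $|M_0|$ and $|\ip{q^\pi}M|$ never exceed $T^2$, so the complement of $\cE$ contributes $O(1)$. This proves the bound in expectation.

By Lemma~\ref{lem:tail}, with probability at least $1-(d+1)e^{-z}$ we have $M_0\le32\lambda T+dz/\lambda$ and $M\le2z/\gamma$. The last bound of Lemma~\ref{lem:warm} then gives $\ip{q^\pi}M\le4dz/\lambda$ for all $\pi$. \qed

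\section{Conclusion}

For large $T$, the minimax regret of tabular adversarial RL is now known up to constants. An oblivious adversary costs at most a constant factor over a stochastic environment, and an adaptive one costs a factor of order $\sqrt{\log(SA)}$. Two questions remain: whether the same rates hold as soon as they fall below the trivial bound $HT$, and whether the reachability condition can be dropped for signed losses of unknown scale without losing a logarithm.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
\item S. Bubeck, M. Cohen and Y. Li. Sparsity, variance and curvature in multi-armed bandits. ALT, 2018.
\item M. Chen and X. Zhang. Scale-free adversarial reinforcement learning. COLT, 2024.
\item O. D. Domingues, P. M\'enard, E. Kaufmann and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT, 2021.
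\item E. Even-Dar, S. Kakade and Y. Mansour. Online Markov decision processes. Math. Oper. Res., 2009.
\item S. Gerchinovitz and T. Lattimore. Refined lower bounds for adversarial bandits. NeurIPS, 2016.
\item H. Hadiji and G. Stoltz. Adaptation to the range in $K$-armed bandits. JMLR, 2023.
\item C. Jin, T. Jin, H. Luo, S. Sra and T. Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. ICML, 2020a.
\item C. Jin, A. Krishnamurthy, M. Simchowitz and T. Yu. Reward-free exploration for reinforcement learning. ICML, 2020b.
\item T. Jin and H. Luo. Simultaneously learning stochastic and adversarial episodic MDPs with known transition. NeurIPS, 2020.
\item J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math., 1960.
\item A. Kulkarni, K. Nguyen, W. Chang and Y. Dai. Introducing feedback delays to non-delayed adversarial MDPs: Optimal $\sqrt S$ and $\sqrt K$ dependencies in tabular and linear AMDPs. arXiv:2611.17214, 2026.
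\item G. Li, Y. Yan, Y. Chen and J. Fan. Minimax-optimal reward-agnostic exploration in reinforcement learning. COLT, 2024.
\item M. Li and T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
\item M. Malloy and R. Nowak. Sequential testing for sparse recovery. IEEE Trans. Inf. Theory, 2014.
\item G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.
\item A. Ng, D. Harada and S. Russell. Policy invariance under reward transformations. ICML, 1999.
\item S. R. Putta and S. Agrawal. Scale-free adversarial multi armed bandits. ALT, 2022.
\item A. Rosenberg and Y. Mansour. Online convex optimization in adversarial Markov decision processes. ICML, 2019.
\item O. Schlisselberg, A. Cohen and Y. Mansour. Improved regret via variance-aware policy optimization in adversarial MDPs. arXiv:2611.17469, 2026.
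\item D. Tiapkin, E. Chzhen and G. Stoltz. Narrowing the gap between adversarial and stochastic MDPs via policy optimization. AISTATS, 2025.
\item G. Zamir, V. Boone, M. Zurek and Y. Chen. Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.
\item M. Zhang. B$^2$OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.
\item Z. Zhang, Y. Chen, J. D. Lee and S. S. Du. Settling the sample complexity of online reinforcement learning. COLT, 2024.
\item A. Zimin and G. Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. NeurIPS, 2013.
\item M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
\end{list}}

\appendix
\section{Omitted details for Section 4}

We use the standard facts that $\hel$ is a metric, that $\hel^2\le\mathrm{KL}$, and that $\hel^2(p,p')\le\|p-p'\|_1\le2\hel(p,p')$. We also use the following inequality. If $X_t$ is adapted and $aX_t\le1$ for a constant $a>0$, then
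\begin{equation}\label{eq:exp}
\PP\Big(\sum_t\big(X_t-\E_tX_t-a\E_tX_t^2\big)>z/a\Big)\le e^{-z}.
\end{equation}
It follows from $e^y\le1+y+y^2$ for $y\le1$ and Markov's inequality.

\subsection{Proof of Lemma~\ref{lem:warm}}\label{app:warm}

Consider the first $n\le2T$ recorded transitions from a pair $x$. By the method of types, $\hel^2(\bar P_x,P_x)\le L/(4n)$ except with probability $(n+1)^Se^{-L/4}\le T^{-8}$. Also $\hel^2(P_x,P'_x)\le2T^{-2}\le L/(4n)$. Take a union bound over $x$ and $n$. With probability at least $1-2T^{-6}$, all confidence balls built from one growing data set contain both $P$ and $P'$. This applies to $\cP_0$. The first displayed bound holds because $\|p_x-\hat P_x\|_1\le2\hel(p_x,\hat P_x)$.

We use the \texttt{RF-ELP} guarantee of Chen and Zhang (2024, Section 4), which is derived from Theorem 3 of Zhang et al. (2024). Given $s$, $N$ and $\delta'$, the routine uses $N$ episodes, ignores the losses, and returns a policy $\pi^s$ that acts uniformly at $s$. With probability at least $1-\delta'$ it satisfies $q^{\pi^s}(s)\ge q^s/2$, provided that $q^s\ge\mathrm{poly}(d,\log(N/\delta'))/N$. We take $\delta'=T^{-5}$, so the condition holds for all states with $q^s\ge T^{-1/3}$. This gives the claim about $\pi^{\rm ex}$.

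For these states, a Chernoff bound gives at least $Nq^s/(4A)$ records of every action, except with probability $T^{-5}$. Hence $q^s\epsilon(s,a)\lesssim N^{-1/2}$. The other states have $q^s\epsilon(s,a)\le2T^{-1/3}$. Thus $\ip{q^\pi}\epsilon\lesssim T^{-1/5}$ for every $\pi$. For $p\in\cP_0$, coupling the trajectories under $p$ and $P$ gives $\|q^{p,\pi}-q^\pi\|_1\le2H\ip{q^\pi}\epsilon\lesssim T^{-1/5}$. The second and third displayed bounds follow.

Optimality of $\mu^\circ$ gives $\sum_x\hat q^\pi(x)/\mu(x)\le\sum_x\mu^\circ(x)/\mu(x)\le d$. Since $\mu\ge1/d$, replacing $\hat q^\pi$ by $q^{p,\pi}$ adds at most $dT^{-1/6}$. \qed

\subsection{The critic}

From here through Appendix~\ref{app:4} we work in the setting of Proposition~\ref{prop:act}. The functions $Q_t$, $v_t$ and $\Delta_t$ take values in $[0,1]$. Moreover $|y_t|\le1$, $I_t\le2$, $\sigma_t\le4$ and $\mu\le2$.

\begin{lemma}\label{lem:critic}
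We have $|m_t|\le\min\{1,\sigma_t\}$, $\E_tY_t=q_tm_t/u_t$ and $\E_t[I_t^2y_t^2]\le4q_t\sigma_t$. Every $q=q^{p,\pi}$ with $p\in\cP_0$ satisfies $\ip q{\Delta_t}\le2$ and $\ip q{\sigma_t}\le4$. Also $\ip\mu{\sigma_t}\le8$.
\end{lemma}

\begin{proof}
Drop the indices, and let $G$ be the critic's current loss. Then $y=(\ell-G)+(v(s')-\hat Pv)$ and $|\ell-G|\le\kappa$. So $|m|\le\kappa+\epsilon$. Given a visit, $y$ has mean $m$ and second moment at most $2\kappa^2+2(\Var_{\hat P}(v)+\epsilon)\le2\sigma$. This proves the first three claims.

Because $v$ is optimal, $v(s)\le G(x)+\hat Pv(x)$ for \emph{every} $x=(s,a)$. Hence $v(s)^2-(\hat Pv(x))^2\le2G(x)$, that is,
\[
\Var_{\hat P_x}(v)\le\hat P(v^2)(x)-v(s)^2+2G(x).
\]
Summing against $\hat q^\pi$, the first two terms telescope to $-v(s_1)^2$, and the third gives at most $2$. Also $\ip{\hat q^\pi}\kappa\le1$ and
\begin{equation}\label{eq:adv}
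\ip{\hat q^\pi}\Delta=\ip{\hat q^\pi}G-v(s_1)\le1 .
\end{equation}
Lemma~\ref{lem:warm} now gives the bounds for $q$. Finally $\ip\mu\sigma\le\ip{\mu^\circ}\sigma+\max_x\sigma(x)\le8$.
\end{proof}

\begin{lemma}\label{lem:tail}
With probability at least $1-(d+1)e^{-z}$, we have $M\le2z/\gamma$ and $M_0\le32\lambda T+dz/\lambda$.
\end{lemma}

\begin{proof}
For each $x$, apply \eqref{eq:exp} to $Y_t(x)$ with $a=\gamma(x)/2$. Then apply it to $X_t=-\ip{w_t}{Y_t}$ with $a=\lambda/d$. At most $H$ terms of $X_t$ are nonzero, so $|X_t|\le2H$ and $\E_tX_t^2\le4H\ip{q_t}{\sigma_t}\le16H\le16d$.
\end{proof}

\subsection{The event $\cE$ and the model error}\label{app:event}

Let $n_t(x)$ count the actor's visits to $x$ before episode $t$. Let $V_t=\sum_x\sqrt{\mu/u_t}\,I_t^2y_t^2$, which is at most $4H\lambda^{-1/2}\le4HT^{1/4}$. Define $\cE$ as the intersection of four events:
\begin{enumerate}
\item[(E1)] Every confidence ball contains $P$ and $P'$.
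\item[(E2)] $\sum_t\sum_xq_t(x)/\max\{1,n_t(x)\}\lesssim1$.
\item[(E3)] In every block, the sum of $\check\ell_t(x)-\E_t\check\ell_t(x)$ for each $x$, and the sum of $\ip{\hat q^{\pi'_t}}{\check\ell_t-\E_t\check\ell_t}$, are at most $B\theta$ in absolute value.
\item[(E4)] $\sum_t(V_t-\E_tV_t)\le T$.
\end{enumerate}
Each fails with probability at most $T^{-4}$. For (E1) see Appendix~\ref{app:warm}. For (E2), the sum of $1/\max\{1,n_t(x)\}$ over the actual visits to $x$ is at most $2+\log(2T)$. Apply \eqref{eq:exp} to the negatives of these increments, with $a=1/2$. Events (E3) and (E4) follow from Azuma's inequality. In (E3) the increments are $\lesssim1/\theta$ in absolute value, and $\sqrt B/\theta\le B\theta T^{-0.01}$.

We work on $\cE$ from now on. Since $P'$ has full support, every $\cP_j$ is then the stated intersection.

\begin{lemma}\label{lem:hel}
We have $|e_t|\le2\sqrt{w_t\rho_t}+\rho_t$ and $q_t\le2w_t+2\rho_t$. Moreover,
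\[
\sum_t\rho_t\lesssim B^2,\qquad \sum_t\sqrt{\rho_t}\lesssim\sqrt T,\qquad \sum_t\min\{1,\rho_t/\beta\}\lesssim1/\beta,\qquad \sum_t\ip{u_t}{b_t}=O(\lambda T).
\]
\end{lemma}

\begin{proof}
Let $p_t\in\cP_j$ be the kernel of the flow $w_t$. Then $\hel^2(p_{t,x},P_x)\le4r_j(x)$. Consider the trajectory law of $\pi^{\rm a}_t$ that uses $p_t$ in the first $h$ layers and $P$ afterwards. The squared Hellinger distance between the laws for $h-1$ and $h$ equals $\sum_{x:h(x)=h}w_t(x)\hel^2(p_{t,x},P_x)$. The triangle inequality, Cauchy--Schwarz and data processing give
\[
(\sqrt{q_t}-\sqrt{w_t})^2\le4H\ip{w_t}{r_j}.
\]
The left side is also at most $1$, hence at most $\rho_t$. This proves the first two claims.

Exchanging the two kernels gives the same bound with $\ip{q_t}{r_j}$. Thus $w_t\le2q_t+8H\ip{q_t}{r_j}$. Since $r_j\le L$, it follows that $\rho_t\lesssim\ip{q_t}{r_j}$.

Call episode $t$ \emph{stale} if some $\max\{1,n_t(x)\}$ has more than doubled since its phase began. At most $d\log_2(2T)$ phases contain stale episodes, so the number of stale episodes is $\lesssim B^2$. By (E2), the sum of $\rho_t$ over all other episodes is $\lesssim1$. The first three sums follow. Finally,
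\[
\ip{u_t}{b_t}\le40\lambda+d\omega(\sqrt{\theta\rho_t}+\rho_t),
\]
and the sum of the second term over $t$ is $\lesssim\omega T^{0.49}$, hence at most $\sqrt T\le\lambda T$.
\end{proof}

\subsection{The actor moves slowly}

Let $F_t(w)=\ip w{\sum_{i<t}g_i}+\Psi_j(w)$, where $j$ is the phase of episode $t$. Put $\tau=T^{-1/5}$.

\begin{lemma}\label{lem:slow}
For every episode $t$,
\begin{equation}\label{eq:stab}
F_t(w_t)+\ip{w_t}{g_t}-\min_{w\in\cK_j}\big(F_t(w)+\ip w{g_t}\big)\le4\eta\sum_x\sqrt\mu\,w_t^{3/2}g_t^2 .
\end{equation}
Fix a phase, and let $w,e,\rho$ denote the values of $w_t,e_t,\rho_t$ in its first episode. Throughout the phase,
\[
|w_t-w|\le\tau w,\qquad |\rho_t-\rho|\le\tau\rho,\qquad |e_t-e|\lesssim\tau\sqrt\rho .
\]
\end{lemma}

\begin{proof}
The forms $\xi_j$ are linear in the flow, and $\sum_{s'}\xi_j(a;x,s')$ is a fixed positive multiple of $a(x)$. Define
\[
\|a\|^2=\sum_{x,s'}\big(\xi_j(a;x,s')/\xi_j(w_t;x,s')\big)^2 .
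\]
Then $|a(x)|\le\|a\|w_t(x)$. Hence $|\ip a{g_t}|\le\Gamma\|a\|$, where $\Gamma=\ip{w_t}{|g_t|}\le2+2H+\ip{u_t}{b_t}\lesssim\omega$.

If $w_t+a\in\cK_j$, optimality of $w_t$ shows that $F_t(w_t+a)-F_t(w_t)$ is at least the Bregman divergence of $\Psi_j$. For $\|a\|\le1/2$, the barrier contributes at least $T^{0.45}\|a\|^2/4$ to this divergence. Let $w_t+a^+$ attain the minimum in \eqref{eq:stab}. On the segment from $w_t$ to this point, the convex objective never exceeds its value at $w_t$. Therefore $\|a^+\|\le4\Gamma T^{-0.45}<1/2$.

On that segment, the Tsallis term has second derivative at least $1/(8\eta\sqrt\mu\,w_t^{3/2})$ in each marginal. So the left side of \eqref{eq:stab} is at most
\[
\sum_x\Big(-a^+g_t-\frac{(a^+)^2}{16\eta\sqrt\mu\,w_t^{3/2}}\Big)\le4\eta\sum_x\sqrt\mu\,w_t^{3/2}g_t^2 .
\]

Within a phase, $w_{t+1}=w_t+a^+$. Since $B^2\cdot\omega T^{-0.45}=O(\omega T^{-1/4})$, each $\xi_j(w_t;x,s')$ stays within a factor $1\pm\tau$ of its initial value. The same then holds for $w_t(x)$ and $\rho_t$.

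For the last claim, let $q_t(x|s')$ be the true probability that $\pi^{\rm a}_t$ visits $x$ when started at $s'$. Replacing one layer of the kernel at a time gives
\[
e_t(x)=\sum_{x',s'}\Big[w_t(x')\big(P-\underline P_j\big)(s'|x')-\xi_j(w_t;x',s')\Big]\,q_t(x|s').
\]
Every $p\in\cP_j$ has $0\le(p-\underline P_j)(s'|x')\le\min\{2,5\sqrt{r_j(x')}\}$. So both terms in the bracket are nonnegative and $O(\sqrt\rho)$. Each changes by a factor $1\pm\tau$ during the phase. The action probabilities of the actor change by a factor $1\pm3\tau$, so $q_t(x|s')$ changes by $\lesssim\tau$. The claim follows.
\end{proof}

We record one consequence for the critic. Fix a phase, with $w$ as above, and put $\zeta=\theta/(w+\theta)\ge\theta/2$. Let $\bar\ell^k$ and $\check G^k$ be the averages of $\ell_t$ and $\check\ell_t$ over block $k$. Lemma~\ref{lem:warm} gives $|e_t|\le\theta$, and
\[
\E_t\check\ell_t-\ell_t=\frac{\theta-e_t}{w_t+\theta}(\kappa-\ell_t).
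\]
Hence $\E_t\check\ell_t$ lies in $[\ell_t,\kappa]$ and exceeds $\ell_t$ by at most $4\zeta$. Clipping to $[0,\kappa]$ cannot increase the distance to a point of that interval. So (E3) yields
\begin{equation}\label{eq:G}
\E_t\check\ell_t\ge\ell_t,\qquad |G^{k+1}-\check G^k|\le\theta,\qquad |G^{k+1}-\bar\ell^k|\le6\zeta .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:1}}\label{app:1}

Let $w^*$ mix the flow of $(P,\pi)$ with the flow of the uniform policy under $P'$, giving the latter weight $T^{-2}$. By (E1), $w^*$ lies in every $\cK_j$, and $\xi_j(w^*;x,s')\ge w^*(x)/T\ge T^{-5}/d$. Since $|g_t|\lesssim\omega\sqrt T$, replacing $q^\pi$ by $w^*$ changes \cir1 by at most $1$.

The sets $\cK_j$ decrease with $j$. Also $\Psi_{j+1}\ge\Psi_j$ on $\cK_{j+1}$, because $\underline P_j$ increases. Therefore $F_{t+1}(w_{t+1})$ is at least the minimum in \eqref{eq:stab}. Summing \eqref{eq:stab}, with $J$ the last phase,
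\[
\sum_t\ip{w_t-w^*}{g_t}\le\Psi_J(w^*)-\Psi_1(w_1)+4\eta\sum_t\sum_x\sqrt\mu\,w_t^{3/2}g_t^2 .
\]
In the penalty, the barrier contributes $\lesssim T^{0.45}$, since $\xi_1\le2$. By Lemma~\ref{lem:warm} the Tsallis term contributes at most
\[
\frac1\eta\sum_x\sqrt{w_1/\mu}\le\frac1\eta\sqrt{d\cdot2d}=O(\sqrt{dT}).
\]

For the stability term use $g_t^2\le3(\Delta_t^2+Y_t^2+b_t^2)$. First, $\sum_x\sqrt\mu\,w_t^{3/2}\Delta_t^2\le2\ip{w_t}{\Delta_t}\le4$. Second, $\sum_x\sqrt\mu\,w_t^{3/2}Y_t^2\le V_t$, and Lemmas~\ref{lem:critic} and~\ref{lem:hel} give
\[
\E_tV_t\le8\sum_x\sqrt{\mu/u_t}\,(w_t+\rho_t)\sigma_t
\le4\ip{\mu+w_t}{\sigma_t}+32d\rho_tT^{1/4}\le48+32d\rho_tT^{1/4}.
\]
With (E4) and $\sum_t\rho_t\lesssim B^2$, this shows $\sum_tV_t=O(T)$. Third, $\sqrt\mu\,w_t^{3/2}b_t^2\le T^{1/4}(u_tb_t)^2$ and $u_tb_t\lesssim\omega$. Since $\eta T^{1/4}=\sqrt d\,T^{-1/4}$, the bonus contributes at most $\sum_t\ip{u_t}{b_t}=O(\lambda T)$. The stability term is thus $O(\eta T+\lambda T)=O(\lambda T)$. \qed

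\subsection{Proof of Lemma~\ref{lem:2}}\label{app:2}

Fix a pair $x$ and suppress it. Since $q_t=u_t+e_t-\gamma$, Lemmas~\ref{lem:critic} and~\ref{lem:hel} give
\[
\E_tY_t\le m_t+\frac{e_tm_t+\gamma\sigma_t}{u_t},\qquad
\frac\gamma2\E_tY_t^2\le\frac{2\gamma q_t\sigma_t}{u_t^2}\le\frac{4\gamma\sigma_t+16\rho_t}{u_t}.
\]
Therefore
\begin{equation}\label{eq:comp}
\sum_t(g_t-f_t)\le M+\sum_t\frac{e_tm_t+16\rho_t-\omega(\sqrt{\theta\rho_t}+\rho_t)}{u_t}.
\end{equation}
We show that each phase contributes at most zero to the last sum. Let $w,e,\rho,u$ be the values in its first episode. As $G^1=0$, the sum of $m_t$ over the phase is
\[
\sum_tm_t=B\bar\ell^B+B\sum_{k<B}(\bar\ell^k-G^{k+1})+B\sum_{k\le B}(P-\hat P)v^k .
\]
We have $1/B\le\theta\le2\zeta$. By Lemma~\ref{lem:warm}, $w\epsilon\le\theta$, so $|(P-\hat P)v^k|\le\epsilon\le3\zeta$. With \eqref{eq:G}, this gives $|\sum_tm_t|\le11B^2\zeta$. Next,
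\[
|e|\,\zeta\le(2\sqrt{w\rho}+\rho)\frac\theta{w+\theta}\le\sqrt{\theta\rho}+\rho .
\]
By Lemma~\ref{lem:slow} and $|e|\le3\sqrt\rho$, we also have $|e_t/u_t-e/u|\lesssim\tau\sqrt\rho/u\le\sqrt{\theta\rho}/u$. Since $|m_t|\le1$, summing over the phase gives
\[
\sum_t\frac{e_tm_t+16\rho_t}{u_t}\lesssim B^2\,\frac{\sqrt{\theta\rho}+\rho}u\lesssim\sum_t\frac{\sqrt{\theta\rho_t}+\rho_t}{u_t}.
\]
The total hidden factor is at most $\omega$, so the phase contributes at most zero. Summing \eqref{eq:comp} against $q^\pi$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:3}}\label{app:3}

We have $\ip{w_t}{\E_tY_t}=\ip{q_t}{m_t}-\sum_x\gamma q_tm_t/u_t$. Hence
\[
\ip{q_t}{f_t}-\ip{w_t}{g_t}=\ip{e_t}{\Delta_t}+\ip{w_t}{\E_tY_t-Y_t}+\sum_x\frac{\gamma q_tm_t}{u_t}+\ip{w_t}{b_t}.
\]
The second term sums to $M_0$. The third is at most $2\ip\gamma{\sigma_t}+2d\rho_t\le16\lambda+2d\rho_t$. By Lemma~\ref{lem:hel}, the third and fourth terms sum to at most $O(\lambda T)$.

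For the first term, $e_t\le2\sqrt{w_t\rho_t}+\rho_t\le\beta w_t+2\rho_t/\beta$, and also $e_t\le1$. Since $0\le\Delta_t\le1$,
\[
\ip{e_t}{\Delta_t}\le\beta\ip{w_t}{\Delta_t}+2d\min\{1,\rho_t/\beta\}.
\]
The sum of the last term over $t$ is $\lesssim1/\beta=T^{0.49}$, hence at most $\lambda T$. \qed

\subsection{Proof of Lemma~\ref{lem:4}}\label{app:4}

Fix a phase with first iterate $w$, and a block $k$ in it. In this proof $\mathrm{err}$ denotes a quantity that is $\lesssim B\theta$.

Online gradient descent with step $a$, on a set of diameter $D_0$, has regret at most $D_0^2/(2a)+\frac a2\sum_t\|\check\ell_t\|_2^2$ (Zinkevich, 2003). Over a block this is $\lesssim\sqrt B/\theta\le B\theta$. Apply in turn Lemma~\ref{lem:warm} with the first part of \eqref{eq:G}, then (E3) with this regret bound, and then the second part of \eqref{eq:G}. Summing over the block,
\[
\sum_t\ip{q'_t}{\ell_t}\le\sum_t\ip{\hat q^{\pi'_t}}{\E_t\check\ell_t}+\mathrm{err}
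\le B\min_\pi\ip{\hat q^\pi}{\check G^k}+\mathrm{err}\le Bv^{k+1}(s_1)+\mathrm{err}.
\]
For the actor, Lemmas~\ref{lem:warm} and~\ref{lem:slow} give $\|q_t-w\|_1\le\theta$. Also $w\zeta\le\theta$, and $w$ is within $\theta$ of some $\hat q^\pi$ in $\ell_1$ distance. So the third part of \eqref{eq:G} and the identity \eqref{eq:adv} give
\[
\sum_t\ip{q_t}{\ell_t}\ge B\ip w{\bar\ell^k}-\mathrm{err}\ge B\ip w{G^{k+1}}-\mathrm{err}
\ge Bv^{k+1}(s_1)+B\ip w{\Delta^{k+1}}-\mathrm{err}.
\]
For $k=B$, the functions $v^{B+1}$ and $\Delta^{B+1}$ are defined from $G^{B+1}$ as in the other blocks.

Subtract the two displays and sum over $k$. We have $\Delta^1=0$, $\Delta^{B+1}\ge0$ and $\|w_t-w\|_1\le\theta$. Hence the sum of $\ip{q'_t-q_t}{\ell_t}+\ip{w_t}{\Delta_t}$ over the phase is $\lesssim B^2\theta$. Summing over phases and multiplying by $\beta$ leaves an error $\lesssim\beta\theta T=T^{0.49}$, which is at most $\sqrt T$. \qed

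\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:clip}

Each episode adds at most $2\Lambda$ to the regret. The warm-up takes $2SN\le\sqrt T$ episodes. The policy $\pi^{\rm ex}$ is played at most $\lambda T$ times in expectation, and at most $2\lambda T$ times except with probability $T^{-3}$. These episodes cost $O(\Lambda\lambda T)$.

Condition on the conclusions of Lemma~\ref{lem:warm}, whose failure adds at most $\Lambda$ in expectation. In the episodes of \texttt{ACT}, split $\ell_t=\ell^c_t+(\ell_t-\ell^c_t)$.

\medskip\noindent\textbf{The clipped losses}: The offsets $C_h$ do not affect the regret. We always have $C_h\le2\ell_{\infty,h}$, so $U\le8\Lambda$. Each restart more than doubles $U$. Hence for each integer $i\ge0$ at most one run of \texttt{ACT} has $U\in(2^{2-i}\Lambda,2^{3-i}\Lambda]$. Runs with $U=0$ or $2^i>T$ cost $O(\Lambda)$ in total.

To each other run, apply Proposition~\ref{prop:act} conditionally on its start, with $z+i$ in place of $z$. The episodes of $\pi^{\rm ex}$ count as randomness of the adversary. Sum over $i$ with weights $2^{3-i}\Lambda$. Against a fixed $\pi$ the expected total is at most $O(\Lambda\lambda T)$. Against all $\pi$ the total is at most $O(\Lambda(\lambda T+dz/\lambda))$, except with probability $1.6(d+1)e^{-z}+(1+\log_2T)T^{-3}$.

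\medskip\noindent\textbf{The clipping error}: Fix a layer $h$ and an integer $i\ge0$, and put $a=2^{-i}\ell_{\infty,h}$. Let $E_t$ be the set of pairs in layer $h$ with $\max\{C_h,a/2\}<|\ell_t(x)|\le a$. Every clipped loss belongs to exactly one such set, and its clipping error is at most $a$.

Once the learner visits $E_t$ in some episode $t$, the next update makes $C_h>a$, and all later sets are empty. At most $B^2$ episodes of \texttt{ACT} occur in between. Let $o_t$ be the probability of visiting $E_t$ given the past and $\ell_t$. Let $Z_{h,i}$ be the sum of $o_t$ up to and including the first such visit, or over all episodes if there is none. The process
\[
\mathbf 1\{\text{no visit up to }t\}\exp\Big(\sum_{t'\le t}o_{t'}\Big)
\]
is a nonnegative supermartingale. So $\PP(Z_{h,i}>1+z')\le e^{-z'}$ for all $z'\ge0$, and $\E Z_{h,i}\le2$.

Since $\lambda\le1/2$, the mixture played by \texttt{ACT} gives $E_t$ mass at most $2o_t$. Under the reachability condition, every $\pi$ has $q^\pi(E_t)\le2d\,q^{\pi^{\rm ex}}(E_t)\le2d\,o_t/\lambda$. If instead the losses are nonnegative, then $\ell^c_t\le\ell_t$, and the comparator's part of the error is nonpositive. In both cases, for all $\pi$, the sum over the episodes of \texttt{ACT} satisfies
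\[
\sum_t\ip{q^{\pi_t}-q^\pi}{\ell_t-\ell^c_t}\le\sum_h\sum_{i\ge0}2^{-i}\ell_{\infty,h}\Big(2B^2+\frac{4d}\lambda Z_{h,i}\Big).
\]
The right side has expectation $O(\Lambda(B^2+d/\lambda))$. Except with probability $1.6He^{-z}$, we have $Z_{h,i}\le1+z+i$ for all $h$ and $i$, and the right side is then $O(\Lambda(B^2+dz/\lambda))$.

\medskip
Finally, $B^2\le\lambda T=\sqrt{\iota dT}$ and $d/\lambda=\sqrt{dT/\iota}$. Adding the contributions proves (a). The failure probabilities sum to at most $5de^{-z}+T^{-2}$, which proves (b). \qed

\end{document}
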